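# Harmonic Suppression versus Superposition in Reset Control: Lower Bounds for Open-Loop and Closed-Loop Systems with a Single Reset State

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear filters around a reset element can reduce its higher-order harmonics while preserving its first harmonic. Zhang and HosseinNia suggested that such designs would allow the use of superposition. This paper proves lower bounds on the worst-case superposition error in their structure.

1. In a system with two resets per cycle and a positive trigger margin, the two-tone error is at least an explicit fraction of the smaller of the first-harmonic effects of resetting at $\omega$ and $3\omega$. For a fixed nondegenerate closed loop, removing the harmonics with a pre-filter and its inverse makes the three-tone error diverge.
2. For an open-loop first-order reset element with arbitrary stable filters, suppose that the first-harmonic effect is bounded below on three octaves and that the harmonics there are at most $\varepsilon$ times this effect. Then the two-tone error is at least of order $1/\varepsilon$. Wider bands force higher powers. For a stable element, a construction attains these powers on explicit ranges of bandwidth.
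3. In the same open-loop class, the describing function, weighted below the element's corner frequency, lies within a constant times the two-tone error of a causal linear response. The constant depends only on the reset value.

## 1. Introduction

The describing function of a reset controller need not satisfy Bode's gain–phase relation. The Clegg integrator [2], the First-Order Reset Element (FORE) [3], and the Constant-in-gain-Lead-in-phase (CgLp) element [4] all use this freedom to gain phase.

Their responses to one sinusoid are described by Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) [5, 6, 7]. Zhang and HosseinNia [1] developed HOSIDFs for a general structure with one reset state, a shaping filter, and series and parallel compensators. Higher harmonics can be reduced by reordering the loop elements [8], by shaping the trigger [1, 9], or by placing a filter before the element and its inverse after it [10, 11]. Hosseini, Kostić and HosseinNia [12] give a condition under which such a pair meets a prescribed harmonic level. The cost discussed in this literature is mainly the amplification of noise [8, 11].

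Practical inputs contain several frequencies, so single-sinusoid responses are most useful when they can be added. Section 6.2 of [1] suggests that this becomes possible, with the first-harmonic advantages retained, when the ratios of higher harmonics to the first tend to zero. We study how far this goal can be reached. We know of no earlier lower bound on the superposition error that holds uniformly over the filters. The contributions are as follows.

- **Closed-loop bounds.** Theorem 1 gives an explicit two-tone bound for any single reset-state system that is two-reset with a positive margin. Theorem 2 shows that, in a fixed loop satisfying nondegeneracy conditions, a pre-filter and its inverse cannot make both the harmonics and the three-tone error small.
- **The optimal trade-off.** For an open-loop FORE with arbitrary stable filters, Theorem 3 gives a power law between harmonic level and two-tone error. For a stable FORE, its exponent is exact on explicit ranges of bandwidth.
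- **A causality constraint.** For the same open-loop class, Theorem 4 shows that approximate superposition on all pairs of tones forces the weighted describing function to be approximately causal.

Several ideas are borrowed. Resets are treated as impulses, as in [7, 13]. The approximate model of [6] passes components that do not cause resets through the base-linear system, and Theorem 1 uses a perturbation for which this is exact. Phase averaging comes from two-sinusoid describing functions [14]. Comparing a nonlinear controller with its linearization is classical [15]. Lemma 2 adapts the Bautin-ideal method of [16].

Section 2 fixes the setting, and Sections 3–5 state the results. Section 6 gives an example and discusses limitations. Section 7 concludes, and the appendices contain the proofs.

## 2. Preliminaries

### 2.1. The Generalized Reset Control System

The structure of [1] is

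$$
z=\mathcal C_1e,\qquad z_s=\mathcal C_sz,\qquad \dot x_r=A_Rx_r+B_Rz,\qquad y=\mathcal P\,\mathcal C_3\,(C_Rx_r+D_Rz+\mathcal C_2z).
$$

The linear blocks are scalar, real, rational and proper. At each zero of the trigger $z_s$, the first component $x$ of $x_r$ jumps to $\gamma x$, where $|\gamma|<1$. We consider solutions for which these zeros are isolated. The input is $r$, and the observed signal $w$ depends on the configuration.

- **Closed loop:** $e=r-\mathcal C_4y$ and $w=e$. The plant $\mathcal P$ is strictly proper. The Base-Linear System (BLS), obtained by omitting the jumps, is internally stable.
- **Open loop:** $e=r$ and $w=y$. The linear blocks are stable, and $A_R$ is Hurwitz or the scalar $0$.

Let $B$, $F$ and $H$ be the BLS transfer functions from $r$ to $w$, $z_s$ and $x$, respectively. Put $R=H/F$. Let $E$ be the BLS transfer function to $w$ from an input added to $\dot x$.

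A *tone* is a signal $\operatorname{Im}(pe^{j\nu t})$ with $\nu>0$, and $p$ is its *phasor*. Write $\hat w(\nu)$ for the phasor of the component of $w$ at $\nu$. If a periodic solution has jumps $d_k$ at times $t_k$, then

$$
\hat w(\nu)=B(j\nu)\hat r(\nu)+E(j\nu)\hat\mu(\nu),\qquad \mu(t)=\sum_k d_k\,\delta(t-t_k). \tag{1}
$$

### 2.2. HOSIDFs and the Superposition Error

**Assumption 1.** $F(j\omega)\ne0$ for $\omega>0$. At every frequency $\omega$ under consideration, a solution for $r=\sin\omega t$ has been fixed that changes sign under a time shift of $\pi/\omega$.

This assumption holds throughout. Scaling and shifting the fixed solution gives the response to any tone $r=\operatorname{Im}(pe^{j\omega t})$:

$$
w[r]=\sum_{n\ \mathrm{odd}}\operatorname{Im}\big(W_n(\omega)\,p^n|p|^{1-n}e^{jn\omega t}\big). \tag{2}
$$

The HOSIDFs $W_n$ are written $\mathcal L_n$ in open loop and $\mathcal S_n$ in closed loop. They are the exact Fourier coefficients, with no approximation of the trigger. The *first-harmonic effect* of resetting is

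$$
b(\omega)=|W_1(\omega)-B(j\omega)|.
$$

It measures how much resetting changes the describing function.

Let $\|\cdot\|$ denote the root-mean-square (RMS) value. The *$N$-tone superposition error* is

$$
D_N=\sup\frac{\big\|w-\sum_i w[r_i]\big\|}{\big\|\sum_i r_i\big\|}.
$$

The supremum is over at most $N$ tones $r_i$ with distinct commensurate frequencies, and over the periodic responses $w$ to their sum. If the system is convergent for an input, its periodic response is the observed steady state.

The system is *two-reset at $\omega$ with margin $\sigma>0$* if, for the input $\sin\omega t$, the trigger has a zero $t_0$ and

$$
|z_s(t)|\ge\sigma\,|F(j\omega)|\,|\sin\omega(t-t_0)|\quad\text{for all }t. \tag{3}
$$

In open loop, (3) holds with $\sigma=1$. In closed loop, Assumption 3 of [1] idealizes the trigger as a pure sinusoid, which corresponds to $\sigma=|\mathcal S_1(\omega)/B(j\omega)|$. Condition (3) also allows a distorted trigger.

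### 2.3. First-Order Reset Elements in Open Loop

Sections 4 and 5 concern the following subclass.

**Assumption 2.** The loop is open, and the reset element is the scalar system $\dot x=-\lambda x+z$ with $\lambda\ge0$. The plant and the constants $B_R,C_R,D_R$ are absorbed into the filters, so that $y=\mathcal C_3(x+\mathcal C_2z)$.

The Clegg integrator is the case $\lambda=\gamma=0$. The filters may have any order. We have

$$
F=\mathcal C_s\mathcal C_1,\qquad H=\frac{\mathcal C_1}{s+\lambda},\qquad E=\frac{\mathcal C_3}{s+\lambda}.
$$

Since $|\gamma|<1$, every nonzero sum of commensurate tones has a unique periodic response. Define

$$
\Phi(\zeta)=\frac{(1-\gamma)(1-\zeta)}{1-\gamma\zeta}=\sum_{m\ge0}\phi_m\zeta^m .
$$

The open-loop formulas of [1], recovered in Appendix C, give

$$
b(\omega)=\frac{2\omega}{\pi}\,\Phi(-e^{-\pi\lambda/\omega})\,\big|E(j\omega)F(j\omega)\operatorname{Im}R(j\omega)\big|,\qquad
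\frac{|\mathcal L_n(\omega)|}{b(\omega)}=\frac{|E(jn\omega)|}{|E(j\omega)|}. \tag{4}
$$

The second identity holds for odd $n\ge3$ when $b(\omega)>0$.

## 3. Main Result 1: Superposition Bounds for Closed-Loop Reset Control Systems

### 3.1. An Explicit Two-Tone Bound

**Theorem 1.** Consider an open or closed loop that is two-reset at $\omega$ with margin $\sigma$, and suppose that $b(\omega)>0$. Then

$$
D_2\ \ge\ \frac{1}{1+3|W_3(\omega)|/b(\omega)}\ \min\left\{\frac{\sigma}{\sqrt{4+\sigma^2}}\,b(\omega),\ \ b(3\omega)\right\}. \tag{5}
$$

Inputs with tones at $\omega$ and $3\omega$ suffice for this bound.

*Proof.* See Appendix A. ∎

The right side of (5) increases as the third harmonic decreases. For $\sigma=1$, its limit as $W_3(\omega)\to0$ is at least $\min\{b(\omega),b(3\omega)\}/\sqrt5$. Thus about 45% of the smaller first-harmonic effect remains as superposition error.

### 3.2. Harmonic Suppression by Series Filters

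Let $Q$ and $Q^{-1}$ be stable and proper. Replace $\mathcal C_1$ by $\mathcal C_1Q$ and $\mathcal C_3$ by $\mathcal C_3Q^{-1}$, as in [10–12]. A superscript $Q$ marks the new loop.

Multiplying its loop equation by $Q$ shows that each periodic pair $(r,e)$ of the original loop gives a periodic pair $(Q^{-1}r,Q^{-1}e)$ of the new one. We take the single-tone solutions obtained in this way. Then $\mathcal S_1$, $b$ and the margins are unchanged, while

$$
|\mathcal S_n^Q(\omega)|=|\mathcal S_n(\omega)|\,\frac{|Q(j\omega)|}{|Q(jn\omega)|}. \tag{6}
$$

This relation appears in [11, 12] for approximate HOSIDFs. A sufficiently steep $Q$ makes all harmonics of $\omega$ arbitrarily small.

**Theorem 2.** Fix a closed loop that is two-reset at $3\omega$ with a positive margin. Suppose that $b(\omega)>0$, that $\mathcal S_n(\omega)\neq0$ for $n=3,5,7$, and that $R(7j\omega)\ne R(-5j\omega)$. There is a constant $c>0$, depending on the loop and on $\omega$, such that for every $Q$,

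$$
D_3^Q\cdot\max_{n\in\{3,5,7\}}|\mathcal S_n^Q(\omega)|\ \ge\ c .
$$

*Proof.* See Appendix B. ∎

The condition on $R$ always holds for a FORE with $\mathcal C_s=1$, since $R$ is then a nonzero multiple of $1/(s+\lambda)$. For these filter pairs, the limit $|\mathcal S_n|/|\mathcal S_1|\to0$ considered in [1] therefore sends the superposition error to infinity.

## 4. Main Result 2: The Optimal Trade-Off for Open-Loop First-Order Reset Elements

We now allow every filter to vary, including the shaping filter. Fix a band $I=[\omega_a,K\omega_a]$, a level $b_0>0$, and $\varepsilon\in(0,1]$. The specification is

$$
b(\omega)\ge b_0,\qquad |\mathcal L_n(\omega)|\le\varepsilon\, b(\omega)\qquad\text{for all }\omega\in I\text{ and odd }n\ge3. \tag{7}
$$

**Theorem 3.** Under Assumption 2, the following hold for integers $k$.

1. If $k\ge1$ and $K\ge2\cdot3^k+2$, every design satisfying (7) has $D_2\ge c\,b_0\,\varepsilon^{-k}$.
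2. If $k\ge0$, $1<K<3^{k+1}$ and $\lambda>0$, some design satisfying (7) has $D_2\le C\,b_0\,\varepsilon^{-k}$.

The positive constants $c$ and $C$ depend only on $\gamma$, $\lambda/\omega_a$, $k$ and $K$.

*Proof.* See Appendix D. ∎

**Remark 1.** For $\lambda>0$ and $2\cdot3^k+2\le K<3^{k+1}$, the infimum of $D_2$ is therefore $\Theta(b_0\varepsilon^{-k})$. A band of three octaves ($K=8$) gives $\Theta(b_0/\varepsilon)$, and $K=20$ gives $\Theta(b_0/\varepsilon^2)$. The matching designs have $\mathcal C_s=1$, so no shaping filter improves these exponents. For $K<3$, the harmonics can tend to zero while $D_2$ stays bounded.

## 5. Main Result 3: Two-Tone Superposition Forces a Causal Describing Function

Theorems 1 and 3 need resetting to act at well-separated frequencies. The next result makes no assumption about where it acts.

Let $H^\infty$ be the space of bounded analytic functions on $\operatorname{Re}s>0$. These are the transfer functions of causal, $L^2$-stable, linear time-invariant systems. Set $\mathcal L_1(-\omega)=\overline{\mathcal L_1(\omega)}$ and $\Lambda(s)=s/(s+\lambda)$. For the Clegg integrator, $\Lambda=1$.

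**Theorem 4.** For each $\gamma\in(-1,1)$ there is a constant $C_\gamma$ with the following property. Let Assumption 2 hold and let $\mathcal L_1$ be bounded, which is automatic if $\lambda>0$. Then

$$
\inf_{G\in H^\infty}\ \operatorname*{ess\,sup}_{\omega\in\mathbb R}\big|\Lambda(j\omega)\mathcal L_1(\omega)-G(j\omega)\big|\ \le\ C_\gamma D_2 .
$$

The constant is independent of $\lambda$ and of all the filters.

**Corollary 1.** Consider a sequence of such designs with the same $\gamma$ and $\lambda$. Suppose that their describing functions are uniformly bounded and converge pointwise to $e^{j\theta}$ on some half-line $\omega>\omega_a$. Then $\liminf D_2\ge|\sin\theta|/C_\gamma$.

*Proof.* Both statements are proved in Appendix E. ∎

The limit in Corollary 1 is the ideal CgLp response, with unit gain and constant phase lead.

## 6. Case Study: A Filtered Clegg Integrator

### 6.1. An Exact Calculation

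Take a Clegg integrator with $\mathcal C_1=Q$, $\mathcal C_3=Q^{-1}$, $\mathcal C_s=1$ and $\mathcal C_2=0$, where $|Q(j\omega)|$ is nondecreasing for $\omega>0$. Then

$$
|\mathcal L_1(\omega)|=\frac{\sqrt{1+16/\pi^2}}{\omega},\qquad |\mathcal L_3(1)|=\frac4{3\pi}\left|\frac{Q(j)}{Q(3j)}\right| .
$$

Choose the input so that

$$
z=\sin3t+\tfrac15(\sin5t+\sin7t)=\sin3t\,\big(1+\tfrac45\cos3t\cos t\big).
$$

The resets occur at $t_k=k\pi/3$. Let $h$ be the zero-mean primitive of $z$. Between $t_k$ and $t_{k+1}$ the state is $h(t)-h(t_k)$, and

$$
h(t_k)=-\tfrac13(-1)^k-\tfrac{12}{175}\cos t_k .
$$

Holding these samples creates a tone at frequency $1$ with amplitude $36/(175\pi)$. None of the three single-tone responses contains this frequency. Hence

$$
D_3\ge\frac{36}{175\pi}\sqrt{\frac{25}{27}}\left|\frac{Q(3j)}{Q(j)}\right|\ge\frac{0.0267}{|\mathcal L_3(1)|}.
$$

If the third harmonic at $\omega=1$ is reduced to 1% of the first, then $D_3>1.64$. The describing function has gain below $0.54$ at all three input frequencies. The unpredicted tone is thus more than three times as large, in RMS, as the whole first-harmonic prediction.

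### 6.2. Discussions

Harmonics lie above the input frequency, so a low-pass post-filter attenuates them. Several tones also generate products below their own frequencies, and the same post-filter emphasizes those products.

By (4), the shaping filter has no influence on $|\mathcal L_n|/b$. A shaping filter that removes the harmonics at a target frequency, as in the case study of [1], removes the first-harmonic effect there as well.

The results have the following limitations.

- They concern worst-case inputs. They do not affect the single-tone experiments of [1].
- Theorems 1 and 2 construct periodic solutions without proving that they attract. The constant in (5) is not claimed to be optimal.
- Theorems 3 and 4 cover first-order elements in open loop only.
- For $K\ge8$ outside the ranges in Remark 1, the exponent is determined only to within one.
- The proof of Theorem 4 gives no numerical value for $C_\gamma$.

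## 7. Conclusion

Small higher-order harmonics do not certify superposition in the reset structure of [1]. In a two-reset system with a positive margin, first-harmonic effects at $\omega$ and $3\omega$ force a two-tone error. For open-loop first-order elements, harmonic suppression over three or more octaves forces this error to grow at a power-law rate if the first-harmonic effect is retained. In that class, a small two-tone error also restores the causality constraint of linear control, up to a low-frequency weight. An explicit value of $C_\gamma$ and closed-loop versions of Theorems 3 and 4 are not settled here.

## Appendix A. The Proof of Theorem 1

**Step 1: Add a perturbation that leaves every jump unchanged.** Shift time so that the resets occur at $t_k=k\pi/\omega$. The input is then $\operatorname{Im}(p_0e^{j\omega t})$ with $|p_0|=1$. For $\eta\in\mathbb C$, add the input

$$
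\operatorname{Im}\left(\frac{\eta\, e^{j\omega t}}{F(j\omega)}-\frac{\eta\, e^{3j\omega t}}{F(3j\omega)}\right),
$$

and add its sinusoidal BLS response to the state. Put $v=\eta/(p_0F(j\omega))$. Choose $\eta$ so that

$$
0<|v|<\sigma/2,\qquad \operatorname{Im}\big[\eta\,(R(j\omega)-R(3j\omega))\big]=0,\qquad \operatorname{Re}v\le0 .
$$

The second condition holds on at least a real line through the origin, and the third is a choice of sign. So $|v|$ can take any value in $(0,\sigma/2)$.

The trigger changes by $\operatorname{Im}[\eta(e^{j\omega t}-e^{3j\omega t})]$, whose modulus is at most $2|\eta||\sin\omega t|$. By (3), the zero set of the trigger is unchanged. At $t_k$, the reset state changes by

$$
(-1)^k\operatorname{Im}\big[\eta(R(j\omega)-R(3j\omega))\big]=0.
$$

The original jumps therefore still satisfy the reset law, and the sum is a periodic solution.

**Step 2: Compare with superposition.** The new input has phasors $p_1=p_0(1+v)$ at $\omega$ and $p_3=-\eta/F(3j\omega)$ at $3\omega$. The output has phasors

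$$
W_1(\omega)p_0+B(j\omega)p_0v\qquad\text{and}\qquad W_3(\omega)p_0^3+B(3j\omega)p_3 .
$$

By (2), superposition predicts

$$
W_1(\omega)p_1\qquad\text{and}\qquad W_3(\omega)\,p_1^3/|p_1|^2+W_1(3\omega)p_3 .
$$

Let $X$ and $Y$ be the moduli of the two differences, and put $\kappa=|W_3(\omega)|/b(\omega)$. Since $|p_1|^2\le1+|v|^2$,

$$
X=b(\omega)|v|\ge\frac{|v|}{\sqrt{1+|v|^2}}\,b(\omega)|p_1| .
$$

The map $p\mapsto p^3/|p|^2=p^2/\bar p$, extended by zero at the origin, is 3-Lipschitz, because its Wirtinger derivatives have moduli 2 and 1. Hence $Y\ge b(3\omega)|p_3|-3\kappa X$. It follows that

$$
\min\left\{\frac{|v|\,b(\omega)}{\sqrt{1+|v|^2}},\,b(3\omega)\right\}\sqrt{|p_1|^2+|p_3|^2}
\le\sqrt{X^2+(Y+3\kappa X)^2}\le(1+3\kappa)\sqrt{X^2+Y^2}.
$$

Parseval's identity gives $X^2+Y^2\le D_2^2(|p_1|^2+|p_3|^2)$. Letting $|v|\uparrow\sigma/2$ proves (5). ∎

## Appendix B. The Proof of Theorem 2

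**Step 1: Modulate the jumps at frequency $\omega$.** Shift the solution at $3\omega$ so that its resets occur at $kT$, where $T=\pi/(3\omega)$. Let $A$ be the Hurwitz state matrix of the BLS, and let $\mathbf e$ be the coordinate vector of $x$. Define

$$
\xi(t)=\sum_{kT<t}e^{A(t-kT)}\mathbf e\,e^{jk\pi/3}.
$$

This function follows the unforced flow, and its $x$-component jumps by $e^{jk\pi/3}$ at $kT$. Let $z_d$ and $x_d$ be its trigger and reset-state values just before the jump at $0$.

Add to $\xi$ the BLS response to $p_+e^{7j\omega t}+p_-e^{-5j\omega t}$, where

$$
\begin{aligned}
F(7j\omega)p_++F(-5j\omega)p_-&=-z_d,\\
H(7j\omega)p_++H(-5j\omega)p_-&=(\gamma-1)^{-1}-x_d .
\end{aligned}
$$

These equations are solvable because $R(7j\omega)\ne R(-5j\omega)$. At $t=0$, the sum has zero trigger and satisfies the reset law. A time shift by $T$ multiplies the sum by $e^{j\pi/3}$, so both properties hold at every $kT$. They also hold for its real part.

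**Step 2: Obtain a three-tone solution.** The trigger of this real part is Lipschitz, since $\mathcal P$ is strictly proper. It vanishes at every $kT$, so it is bounded by a constant times $|\sin3\omega t|$.

Add a small multiple $a>0$ of the real part to the solution at $3\omega$. By (3), the reset times do not change. We obtain a periodic solution whose input $r$ has tones only at $3\omega$, $5\omega$ and $7\omega$.

The added impulse train is $a\cos\omega t\sum_k\delta(t-kT)$, whose component at $\omega$ has amplitude $a/T$. Also $E(j\omega)\ne0$, by (1) and $b(\omega)>0$. Thus $\hat e(\omega)\ne0$.

**Step 3: Insert the filters.** The pair $(Q^{-1}r,Q^{-1}e)$ belongs to the filtered loop. None of its three single-tone responses has a component at $\omega$. Therefore

$$
D_3^Q\ge\frac{|\hat e(\omega)|}{\sqrt2\,\|r\|}\ \min_{n\in\{3,5,7\}}\frac{|Q(jn\omega)|}{|Q(j\omega)|}.
$$

The first factor does not depend on $Q$. Substituting (6) completes the proof. ∎

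## Appendix C. The Two-Tone Response of a First-Order Reset Element

Assumption 2 holds from here on. Take distinct commensurate frequencies $\omega_0,\omega_1$ and a number $\Omega\ge\max\{\omega_0,\omega_1,\lambda\}$. For $0\le a\le\frac12$ and $\psi\in\mathbb R$, apply the tones with phasors

$$
p_0=\frac1{\omega_0F(j\omega_0)},\qquad p_1=\frac{ae^{j\psi}}{\Omega F(j\omega_1)}. \tag{8}
$$

We observe a frequency $\nu\in(0,\Omega]$ with $\nu-\omega_1\in2\omega_0\mathbb Z$. Put

$$
\begin{gathered}
T=\pi/\omega_0,\qquad q=e^{-\lambda T},\qquad \vartheta=(\omega_1T+\pi)\bmod 2\pi,\qquad (\rho_0,\rho_1,\rho,\ell)=(\omega_0,\omega_1,\nu,\lambda)/\Omega,\\
\alpha=\operatorname{Im}R(j\omega_0)/\omega_0,\qquad \beta=\big(R(j\omega_1)-\operatorname{Re}R(j\omega_0)\big)/\Omega .
\end{gathered}
$$

Let $\langle\cdot\rangle$ denote the average over $\psi\in[0,2\pi]$. Define $M(a)$ by

$$
\langle e^{-j\psi}\hat\mu(\nu)\rangle=\frac{2j}{T}M(a). \tag{9}
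$$

**Lemma 1.** Let $\tau=\tau(\psi)$ be the solution of

$$
\frac{\sin\rho_0\tau}{\rho_0}+a\sin(\psi+\rho_1\tau)=0 \tag{10}
$$

with $|\rho_0\tau|\le\pi/4$, and let $g(\psi)=\alpha\cos\rho_0\tau+a\operatorname{Im}(\beta e^{j(\psi+\rho_1\tau)})$. Then

$$
M(a)=-\sum_{m\ge0}\phi_m(-q)^m\Big\langle e^{-j\psi-(\ell+j\rho)\tau(\psi)}\,(ge^{\ell\tau})(\psi-m\vartheta)\Big\rangle. \tag{11}
$$

In particular, $M$ is real-linear in $(\alpha,\beta)$, $M(0)=0$, and

$$
-2j\Omega M'(0)=\Phi(-q)(\lambda+j\nu)\alpha+\Phi(qe^{-j\nu T})(\Omega\beta-\lambda\alpha). \tag{12}
$$

*Proof.* The trigger is

$$
z_s=\frac{\sin\omega_0t}{\omega_0}+\frac a\Omega\sin(\omega_1t+\psi).
$$

On each window $|\omega_0t-k\pi|\le\pi/4$, it is strictly monotone and changes sign. It has no zeros outside these windows. Its zeros are therefore $t_k=kT+\tau(\psi_k)/\Omega$, where $\psi_k=\psi+k\vartheta$.

Let $h$ be the sinusoidal BLS response of $x$. Subtracting $\operatorname{Re}R(j\omega_0)\,z_s$ from $h$ does not change its values at the zeros. This gives $h(t_k)=(-1)^kg(\psi_k)$.

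Between resets, $x-h$ decays at rate $\lambda$. The pre-jump values $x_k$ thus satisfy

$$
x_k-h(t_k)=e^{-\lambda(t_k-t_{k-1})}\big(\gamma x_{k-1}-h(t_{k-1})\big).
$$

The unique bounded solution of this recursion yields

$$
d_k=(\gamma-1)x_k=-\sum_{m\ge0}\phi_m\,e^{-\lambda(t_k-t_{k-m})}\,h(t_{k-m}). \tag{13}
$$

The phasor $\hat\mu(\nu)$ is $2j/T$ times the mean over $k$ of $d_ke^{-j\nu t_k}$. Moreover,

$$
e^{-j\psi-j\nu t_k}=(-1)^ke^{-j\psi_k-j\rho\tau(\psi_k)}.
$$

Substituting (13) and averaging over $\psi$ gives (11).

To first order in $a$, we have $\tau=-a\sin\psi$, and hence

$$
e^{-(\ell+j\rho)\tau}=1+a(\ell+j\rho)\sin\psi,\qquad ge^{\ell\tau}=\alpha+a\operatorname{Im}\big((\beta-\ell\alpha)e^{j\psi}\big).
$$

Insert these into (11). The identities $\langle e^{-j\psi}\operatorname{Im}(pe^{j\psi})\rangle=p/(2j)$ and $-e^{-j\vartheta}=e^{-j\nu T}$ give (12). ∎

For $a=0$, equation (13) reads $d_k=-(-1)^k\Phi(-q)\alpha$. Together with (1), this proves (4).

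The derivative $M'(0)$ describes an infinitesimal second tone, whereas $D_2$ bounds errors relative to the whole input. The next lemma connects the two uniformly.

**Lemma 2.** There are $a_0\in(0,\frac12]$ and $C$, depending only on $\gamma$, such that

$$
|M(a)-aM'(0)|\le Ca^2(|\alpha|+|\beta|)\qquad\text{for }0\le a\le a_0, \tag{14}
$$

$$
|M'(0)-\chi|\le C\max_{0\le a\le a_0}|M(a)-a\chi|\qquad\text{for every }\chi\in\mathbb C. \tag{15}
$$

*Proof.* **Step 1: Regularity.** In (10) and (11), treat $\rho_0,\rho_1,\rho,\ell,q\in[0,1]$, $\vartheta\in[0,2\pi]$ and $(\alpha,\beta,\chi)\in\mathbb R^5$ as independent parameters. By homogeneity, restrict $(\alpha,\beta,\chi)$ to the closed unit ball. The parameters then form a compact set $\mathcal K$. Choose a bounded open neighbourhood $U$ of $\mathcal K$ on which $|\gamma q|\le(1+|\gamma|)/2$.

The left side of (10) is entire in all its variables, including at $\rho_0=0$. Its $\tau$-derivative at $a=\tau=0$ is $1$. By the implicit function theorem and compactness, there is $a_1>0$ such that its small root $\tau$ is holomorphic in $|a|<a_1$. We may take this root to satisfy $|\tau|<\pi/4$ and to be smooth in the parameters and smooth and periodic in $\psi$.

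In $g$, expand the imaginary part into sines and cosines to extend it to complex $a$. The weights $\phi_mq^m$ decay geometrically, and differentiation in the parameters introduces only polynomial factors in $m$. Hence $M$ is holomorphic in $a$ and jointly smooth on $\{|a|<a_1\}\times U$. Taylor's theorem and linearity in $(\alpha,\beta)$ give (14) for any $a_0\le a_1/2$.

**Step 2: Finitely many coefficients control the rest.** Write

$$
M(a)-a\chi=\sum_{i\ge1}\Psi_ia^i.
$$

Solving (10) recursively shows that each Taylor coefficient of $\tau$ is a trigonometric polynomial in $\psi$ with polynomial dependence on the parameters. The same holds for $ge^{\ell\tau}$ and $e^{-(\ell+j\rho)\tau}$. The sum over $m$ in (11) multiplies a mode $e^{jl\psi}$ by $\Phi(-qe^{-jl\vartheta})$.

Consider the real polynomials in $\cos\vartheta$, $\sin\vartheta$ and the other parameters. Let $\mathcal A$ be the ring obtained by allowing division by $|1+\gamma qe^{jl\vartheta}|^2$ for all $l\in\mathbb Z$. Its elements are real-analytic on $U$, and it contains every $\operatorname{Re}\Psi_i$ and $\operatorname{Im}\Psi_i$. As a localization of a finitely generated algebra, $\mathcal A$ is Noetherian. So, for some $N\geq1$, the real and imaginary parts with $i\le N$ generate the same ideal as all of them.

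We use Malgrange's theorem [17]: *on an open subset of $\mathbb R^d$, the ideal of $C^\infty$ functions generated by finitely many real-analytic functions is closed in the $C^\infty$ topology.*

By Cauchy's estimates, the series

$$
Z=\sum_{i>N}\Psi_ia^{i-N-1}
$$

converges in $C^\infty((-a_1,a_1)\times U)$. The real and imaginary parts of its partial sums lie in the ideal generated by $\operatorname{Re}\Psi_i,\operatorname{Im}\Psi_i$ with $i\le N$. By Malgrange's theorem, so do those of $Z$. The smooth coefficients in this representation are bounded on compact sets. Thus, for some $C_1>0$,

$$
|Z|\le C_1\max_{i\le N}|\Psi_i|\qquad\text{on }[0,a_1/2]\times\mathcal K .
$$

**Step 3: Conclusion.** All norms on polynomials of degree at most $N$ are equivalent. Hence there is $c_N>0$ such that, for $a_0\le\min\{\frac12,\frac{a_1}2\}$,

$$
\max_{0\le a\le a_0}|M(a)-a\chi|\ge\big(c_Na_0^N-C_1a_0^{N+1}\big)\max_{i\le N}|\Psi_i| .
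$$

Choose also $a_0\le c_N/(2C_1)$. Since $\Psi_1=M'(0)-\chi$, this proves (15). ∎

## Appendix D. The Proof of Theorem 3

Rescale time so that $\omega_a=1$. Positive constants $c$ and $C$ may change from line to line, and depend only on the quantities listed in the theorem. Steps 1–3 prove part 1, and Step 4 proves part 2.

**Step 1: Choose the frequencies.** By (4) and (7), $E(j\omega)\ne0$ on $I$. Take a rational $\nu\in[1,2]$ with $|E(j\nu)|\ge\frac12\max_{\omega\in[1,2]}|E(j\omega)|$. Set

$$
\omega_0=3^k,\qquad \omega_1=2\cdot3^k+\nu,\qquad \Omega=\max\{2\cdot3^k+2,\lambda\}.
$$

Both tones lie in $I$. We have $\omega_1=5\cdot3^{k-1}u$ with $u=(6+3^{1-k}\nu)/5\in[1,2]$. So each tone is reached from a point of $[1,2]$ by $k$ multiplications by $3$ or $5$, without leaving $I$. By (4) and (7),

$$
|E(j\omega_i)|\le2\varepsilon^k|E(j\nu)|,\qquad i=0,1. \tag{16}
$$

**Step 2: No shaping filter cancels the product at $\nu$.** Since $b>0$ on $I$, the continuous function $\operatorname{Im}R(j\omega)$ has constant sign there. Thus $\alpha$ and $\operatorname{Im}\beta$ have the same sign.

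Put $s_0=\lambda+j\nu$. Since $\nu T\in[\pi/3^k,2\pi/3]$, we have $c\le|\Phi(e^{-s_0T})|\le C$. Equation (12) can be written as

$$
\frac{-2j\Omega M'(0)}{\Phi(e^{-s_0T})}=\Omega\beta+\Xi\alpha,\qquad
\Xi=\Phi(-q)\,\frac{s_0}2\left(\frac{1+\gamma}{1-\gamma}+\coth\frac{s_0T}2\right)-\lambda .
$$

Here $\Phi(-q)>0$, and

$$
\operatorname{Im}\left(s_0\coth\frac{s_0T}2\right)=\frac{\nu\sinh\lambda T-\lambda\sin\nu T}{\cosh\lambda T-\cos\nu T}\ge0 .
$$

Hence $\operatorname{Im}\Xi\ge c$ and $|\Xi|\le C$. Taking imaginary parts and using the common sign gives $|\Omega\beta+\Xi\alpha|\ge c|\alpha|$. The triangle inequality then gives $|\beta|\le C|\Omega\beta+\Xi\alpha|$. Therefore $|M'(0)|\ge c(|\alpha|+|\beta|)$.

By (14), there is a fixed small $a>0$, independent of the filters, for which

$$
|M(a)|\ge c(|\alpha|+|\beta|)\ge c\max_i|\operatorname{Im}R(j\omega_i)| .
$$

**Step 3: Bound the error.** Since $\nu<\omega_0<\omega_1$, neither the input nor its single-tone responses contain the frequency $\nu$. By (1) and (9), some phase $\psi$ produces an output amplitude at $\nu$ of at least $(2/T)|E(j\nu)M(a)|$. By (8), the input has RMS value at most $C/\min_i|F(j\omega_i)|$. Consequently,

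$$
\begin{aligned}
D_2&\ge c\,|E(j\nu)|\,\min_i|F(j\omega_i)|\,\max_i|\operatorname{Im}R(j\omega_i)|\\
&\ge c\,|E(j\nu)|\,\min_i|F(j\omega_i)\operatorname{Im}R(j\omega_i)|\\
&\ge c\,|E(j\nu)|\,\min_i\frac{b_0}{|E(j\omega_i)|}\ \ge\ c\,b_0\,\varepsilon^{-k}.
\end{aligned}
$$

The last line uses (4), (7) and (16).

**Step 4: Construct a matching design.** Let $u_i=K^{1-i/(k+1)}$ for $0\le i\le k+1$. Since $K<3^{k+1}$, we have $u_i<3u_{i+1}$. For $0\le i\le k$, let $v_i$ equal $1$ on $[0,u_i]$, equal $\varepsilon/2$ on $[3u_{i+1},\infty)$, and be affine in between.

The product $v=v_0\cdots v_k$ is continuous, positive and nonincreasing. Every $\omega\in I$ lies in some $[u_{i+1},u_i]$, and $v_0=1$ on $I$. Hence

$$
v(3\omega)\le\tfrac\varepsilon2\,v(\omega),\qquad (\varepsilon/2)^k\le v(\omega)\le1\qquad\text{for }\omega\in I.
$$

Take $\mathcal C_s=1$ and $\mathcal C_2=0$. By (4), $b(\omega)\ge c_0|\mathcal C_1(j\omega)\mathcal C_3(j\omega)|$ on $I$ for a constant $c_0>0$.

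Every positive continuous function on $[0,\infty]$ is a uniform limit of moduli of stable, minimum-phase, biproper rational functions. To see this, approximate its square by a polynomial in $1/(1+\omega^2)$ and take a spectral factor. We can therefore choose the filters so that, for all $\omega\ge0$,

$$
1\le\frac{|\mathcal C_3(j\omega)|}{v(\omega)}\le2,\qquad
1\le\frac{c_0}{b_0}\,v(\min\{\omega,K\})\,|\mathcal C_1(j\omega)|\le2 .
$$

On $I$ we then have $b\ge b_0$ and $|\mathcal L_n|/b\le|\mathcal C_3(jn\omega)/\mathcal C_3(j\omega)|\le\varepsilon$. So (7) holds.

Resets do not increase $|x|$, so $|x(t)|\le\int_0^\infty e^{-\lambda s}|z(t-s)|\,ds$. The element thus has RMS gain at most $1/\lambda$. The triangle inequality gives

$$
D_2\le\frac{1+\sqrt2}{\lambda}\,\|\mathcal C_1\|_\infty\|\mathcal C_3\|_\infty\le C\,b_0\,\varepsilon^{-k}. \qquad∎
$$

## Appendix E. The Proofs of Theorem 4 and Corollary 1

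Here $C$ depends only on $\gamma$. We may assume $D_2<\infty$ and $E\not\equiv0$.

**Step 1: Construct a causal approximation at each frequency scale.** Fix $\omega_c>0$ with $\omega_c\ge\lambda$. Since $F$ is bounded, we can choose $\omega_0>0$ such that

$$
|F(j\omega)|\min\{1,\omega/\omega_c\}\le2\,|F(j\omega_0)|\min\{1,\omega_0/\omega_c\}\qquad\text{for all }\omega>0. \tag{17}
$$

With $T$, $q$ and $\alpha$ determined by $\omega_0$, define

$$
G_{\omega_c}(s)=B(s)-\frac{E(s)}T\Big\{\Phi(-q)\alpha(s+\lambda)F(s)+\Phi(qe^{-sT})\big[H(s)-(\operatorname{Re}R(j\omega_0)+\lambda\alpha)F(s)\big]\Big\}.
$$

This function is analytic in $\operatorname{Re}s>0$ and real on the positive real axis. It is bounded in the half-plane, except for a possible pole of order at most two at $s=0$ when $\lambda=0$.

Let $\omega\ne\omega_0$ be commensurate with $\omega_0$ and satisfy $E(j\omega)\ne0$. Apply (8) with $\omega_1=\nu=\omega$ and $\Omega=\max\{\omega,\omega_0,\omega_c\}$. Multiply the phasor of the superposition error at $\omega$ by $e^{-j\psi}$ and average over $\psi$. The response to the first tone alone drops out, because it does not depend on $\psi$. By (1) and (9), the average is

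$$
\Delta(a)=\frac{2j}TE(j\omega)M(a)-a\,\frac{\mathcal L_1(\omega)-B(j\omega)}{\Omega F(j\omega)} .
$$

The definition of $D_2$ gives $|\Delta(a)|\le D_2(|p_0|+|p_1|)$. Equation (12) gives

$$
\Delta'(0)=\frac{G_{\omega_c}(j\omega)-\mathcal L_1(\omega)}{\Omega F(j\omega)}.
$$

Since $\Delta$ is a constant multiple of $M(a)-a\chi$ for some $\chi$, inequality (15) yields

$$
|G_{\omega_c}(j\omega)-\mathcal L_1(\omega)|\le CD_2\left(1+\frac{\Omega|F(j\omega)|}{\omega_0|F(j\omega_0)|}\right).
$$

By (17),

$$
\frac{\Omega|F(j\omega)|}{\omega_0|F(j\omega_0)|}\le\frac{2\Omega}{\max\{\omega_0,\omega_c\}}\max\Big\{1,\frac{\omega_c}\omega\Big\}\le2\max\Big\{\frac\omega{\omega_c},\frac{\omega_c}\omega\Big\}.
$$

The permitted frequencies are dense. Continuity and conjugate symmetry therefore give, for all $\omega\neq0$,

$$
|G_{\omega_c}(j\omega)-\mathcal L_1(\omega)|\le CD_2\max\{|\omega|/\omega_c,\ \omega_c/|\omega|\}.
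$$

For $0<\omega_c<\lambda$, set $G_{\omega_c}=G_\lambda$. Since $|\Lambda(j\omega)|\le\min\{1,|\omega|/\lambda\}$ when $\lambda>0$, we obtain for every $\omega_c>0$

$$
|\Lambda(j\omega)|\,|G_{\omega_c}(j\omega)-\mathcal L_1(\omega)|\le CD_2\max\{|\omega|/\omega_c,\ \omega_c/|\omega|\}. \tag{18}
$$

**Step 2: Combine the scales.** Let $V(s)=6s^2/(1+s)^4$. The function $V(s)/s$ has the primitive $2(1+s)^{-3}-3(1+s)^{-2}$. Hence, for $\omega\ne0$,

$$
\int_0^\infty V(j\omega/\omega_c)\,\frac{d\omega_c}{\omega_c}=1.
$$

Also,

$$
\int_0^\infty|V(ju)|\max\{u,1/u\}\,\frac{du}u=12\int_0^1\frac{du}{(1+u^2)^2}<8 .
$$

Let $f$ belong to the Hardy space $H^1$ of the right half-plane, with $\|f\|_1=\int_{\mathbb R}|f(j\omega)|\,d\omega$. The double zero of $V$ ensures that $V(s/\omega_c)\Lambda(s)G_{\omega_c}(s)\in H^\infty$. Its product with $f$ therefore has zero integral along the imaginary axis. Fubini's theorem, applied with the bounded function $\Lambda\mathcal L_1$, now gives

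$$
\int_{\mathbb R}\Lambda\mathcal L_1f\,d\omega
=\int_0^\infty\!\!\int_{\mathbb R}V(j\omega/\omega_c)\,\Lambda\,(\mathcal L_1-G_{\omega_c})\,f\,d\omega\,\frac{d\omega_c}{\omega_c}.
$$

By (18), with $C_\gamma=8C$,

$$
\left|\int_{\mathbb R}\Lambda\mathcal L_1f\,d\omega\right|\le C_\gamma D_2\|f\|_1 . \tag{19}
$$

The duality theorem [18] states that *the $L^\infty$ distance from a bounded function $\varphi$ to $H^\infty$ equals the supremum of $|\int\varphi f\,d\omega|$ over the unit ball of $H^1$.* Together with (19), it proves Theorem 4. ∎

**Step 3: Deduce Corollary 1.** For $0<\eta<1$, let $f_\eta(s)=s^{\eta-1}(1+s)^{-2\eta}$, which belongs to $H^1$. For $\omega>0$, the argument of $f_\eta(j\omega)$ is within $\eta\pi/2$ of $-\pi/2$. Since $\int f_\eta\,d\omega=0$,

$$
\left|\int_{\mathbb R}e^{j\theta\operatorname{sgn}\omega}f_\eta(j\omega)\,d\omega\right|\ge|\sin\theta|\cos(\eta\pi/2)\,\|f_\eta\|_1 .
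$$

Apply (19) to $f(s)=f_\eta(s/\omega_c)/\omega_c$. First pass to the limit inferior along the sequence of designs, and then let $\omega_c\to\infty$. The contribution of $|\omega|\le\omega_a$ tends to zero by uniform boundedness. On the remaining frequencies, dominated convergence applies, with $\Lambda(j\omega_cu)\to1$ for $u\ne0$. We obtain

$$
C_\gamma\liminf D_2\ge|\sin\theta|\cos(\eta\pi/2).
$$

Letting $\eta\downarrow0$ completes the proof. ∎
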